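\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\clip}{\operatorname{clip}}

\title{Minimax Regret for Smooth Markov Decision Processes with Adversarial Losses and Bandit Feedback}
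\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with continuous states and actions in which the loss function changes arbitrarily between episodes. The transitions are unknown, no simulator is available, and losses are observed only along the learner's trajectory. The usual loss estimators are not available in this setting, because their importance weights depend on the unknown transitions.

We give a policy optimization method that estimates neither the transitions nor the occupancy measures. It thins the observed trajectories to an exactly independent sample and regresses Monte Carlo returns over blocks of episodes, with a separate block length for each state-action pair.

When the losses and transitions are H\"older smooth of any order $\beta>0$ in dimension $d$, the expected regret against an oblivious adversary over $K$ episodes of length $H$ is $\mathcal O\big(H^{5/2}K^{\frac{\beta+d}{2\beta+d}}\log^3K\big)$. The exponent of $K$ is optimal, even for a one-step problem with a fixed loss. The result follows from a general bound that contains no covering number. That bound also gives a polynomial-time learner with regret $\widetilde{\mathcal O}\big(H^{5/2}\sqrt{pK\log|\cA|}\big)$ for adversarial linear MDPs of dimension $p$ with a finite action set $\cA$, and the corresponding result for kernel MDPs.

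\vspace{0.4cm}
\noindent{\bf KEY WORDS}: Adversarial MDP, Bandit feedback, H\"older smoothness, Minimax regret, Policy optimization.
\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), an agent acts for $K$ episodes of length $H$ in a Markov decision process (MDP) whose dynamics it does not know. It is judged by its regret against the best policy in hindsight. With continuous states and actions, some regularity is needed to transfer experience between nearby points. A standard nonparametric model takes the losses and the transition law to be H\"older smooth of order $\beta$ in the $d$-dimensional state-action pair. The benchmark is the bandit rate $K^{(\beta+d)/(2\beta+d)}$ \citep{slivkins,liusmooth}. For a fixed loss function, this rate is attainable in Lipschitz MDPs \citep{sinclair}. For general $\beta$, \citet{maranb} prove the larger bound $K^{(\beta+2d)/(2\beta+2d)}$.

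The problem is considerably harder when an adversary chooses a new loss function for each episode and the learner sees it only along one trajectory \citep{evendar,jinadv}. Old observations then say nothing about the current loss, so confidence intervals for the loss are of no use. Even for finite MDPs, the minimax regret was determined only recently \citep{litsuchiya}. For linear MDPs, \citet{liulinear} obtain regret $\widetilde{\mathcal O}(\sqrt K)$ with an inefficient algorithm and $\widetilde{\mathcal O}(K^{3/4})$ with an efficient one. These results do not determine the regret in smooth MDPs. A smooth MDP can be approximated with $p$ features and error $p^{-\beta/d}$, but this gives the bandit rate only if the regret grows like $\sqrt{pK}$ and the approximation error is not multiplied by a power of $p$.

The main obstacle is loss estimation. An importance-weighted estimator divides by the probability of visiting a state, or by a feature covariance matrix under the current policy. Both are unknown and both change as the policy changes. Estimating them introduces a bias that is paid again in every episode.

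We remove this bias by a symmetry argument. Suppose that the state-action pairs collected over a block of episodes are independent and identically distributed. Given the set of pairs, each one is equally likely to have come from any episode of the block. A regression on the block therefore estimates the \emph{time average} of the action-value functions, however these vary and whatever the sampling law is. Rejection sampling produces such data from a slowly changing policy. The remaining cost is the delay in waiting for a block to finish. We control it by giving short blocks to pairs that are easy to predict and long blocks to the others.

\subsection{Contributions}
\begin{itemize}
\item We determine the minimax regret of H\"older smooth MDPs with adversarial losses, unknown transitions and bandit feedback, up to logarithms and a factor polynomial in $H$. It is $K^{(\beta+d)/(2\beta+d)}$ for every $\beta>0$ and every $d$ (Theorem~\ref{thm:smooth}). No exploratory policy or lower bound on a density is assumed.
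\item We prove a general regret bound that requires only a rule for predicting a function value by a stable linear combination of other values (Theorem~\ref{thm:general}). It gives polynomial-time learners with square-root dependence on both $K$ and the dimension in linear MDPs, and on both $K$ and the information gain in kernel MDPs. For convex symmetric classes it gives a bound in terms of the eluder dimension alone (Corollary~\ref{cor:classes}).
\end{itemize}

\subsection{Related Work}

\paragraph{RL in smooth and kernel MDPs.}
\citet{sinclair} use adaptive discretization under Lipschitz conditions, and \citet{long} study model-based kernel smoothing. Higher orders of smoothness are exploited by \citet{marana,maranb}. We use the local polynomial representation of the latter paper. Smoothness of the transition density passes to the Bellman backup of any bounded function. This fact appears in the work of Maran et al.\ and is used by \citet{cheng} to prove regularity of the soft optimal action-value function. We apply it to discontinuous, data-dependent value functions. For kernel MDPs, the bound of \citet{yang} involves the covering number of a class of optimistic value functions. \citet{vakiliolk} use domain partitioning to improve it, \citet{vakili} asks for order-optimal regret in general, and \citet{hu} study the minimax regret for Sobolev kernels. To our knowledge, none of these works allows adversarial losses.

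\paragraph{Adversarial MDPs.}
Running exponential weights at every state goes back to \citet{evendar}. For finite MDPs with bandit feedback and unknown transitions, \citet{jinadv} obtain $\sqrt K$ regret, and \citet{litsuchiya} obtain the optimal dependence on all parameters up to logarithms. \citet{luo} introduce dilated bonuses, which let policy optimization explore globally. For linear MDPs without a simulator, the efficient bounds have improved from $K^{14/15}$ \citep{luo} to $K^{8/9}$ \citep{dai}, $K^{6/7}$ \citep{sherman} and $K^{3/4}$ \citep{liulinear}. With a simulator, \citet{dai} obtain $\sqrt K$.

\paragraph{Techniques.}
Rejection sampling against an earlier snapshot of the policy is due to \citet{schneider}, who use it for cross-learning in contextual bandits. Estimating a block average at a random time is a classical device \citep{awerbuch}. Our treatment of delay relies on the slow movement of exponential weights, as in \citet{cesa}. Optimism through early termination is close to the contracted MDPs of \citet{cassel}, and here it plays the role of the dilated bonus. Greedy core sets are standard in planning with features \citep{yin}. The new step is the shuffled block regression with a block length for each state-action pair, together with the proof that a termination probability proportional to that length pays for both variance and delay.

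\section{Preliminaries}

\subsection{Adversarial Markov Decision Processes}
Let $\cS$ and $\cA$ be the state and action spaces, and let $\cX=\cS\times\cA$. The initial law $P_0$ and the transition kernels $P_1,\ldots,P_H$ are fixed and unknown. We write $P_hV(x)=\int V(s')P_h(ds'|x)$. A Markov policy is a sequence $\pi=(\pi_h(\cdot|s))_{h\le H}$. Its occupancy measure $q_h^\pi$ is the law of the pair $x_h=(s_h,a_h)$ under $\pi$.

Before the interaction, an adversary fixes measurable losses $\ell_{t,h}:\cX\to[0,1]$ for $t\le K$ and $h\le H$. In episode $t$, the learner chooses a Markov policy $\pi_t$ and runs it from $s_{t,1}\sim P_0$. At stage $h$ it observes $x_{t,h}=(s_{t,h},a_{t,h})$ and a number $c_{t,h}\in[0,1]$. Given everything up to $x_{t,h}$, the mean of $c_{t,h}$ is $\ell_{t,h}(x_{t,h})$ and the next state has law $P_h(\cdot|x_{t,h})$. Exact feedback is a special case. Define
\[
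J_t(\pi)=\sum_{h=1}^H\int\ell_{t,h}\,dq_h^\pi,\qquad
\Reg_K=\sup_\pi\ \E\sum_{t=1}^K\big(J_t(\pi_t)-J_t(\pi)\big),
\]
where the supremum is over Markov policies. Every learner satisfies $\Reg_K\le HK$.

\subsection{Function Classes and Interpolation Rules}

\begin{definition}[H\"older class]
Write $\beta=k+\tau$ with an integer $k\ge0$ and $\tau\in(0,1]$. The class $\cH^\beta(\Sigma)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\ldots,k$ are bounded by $\Sigma$, and whose derivatives of order $k$ are $\tau$-H\"older with constant $\Sigma$.
\end{definition}

\begin{definition}[Interpolation rule]\label{def:rule}
An interpolation rule is a measurable procedure that receives a possibly empty list $(z_1,\ldots,z_m)$ in $\cX$ and a point $x\in\cX$. It either fails or returns weights $w\in\mathbb R^m$. A list is \emph{irredundant} if, for every $i$, the rule fails at $z_i$ on $(z_1,\ldots,z_{i-1})$. The rule has size $D\ge1$ and accuracy $\delta\ge0$ for a function class $\cF$ if:
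\begin{enumerate}
\item[(i)] success at $x$ on a list implies success at $x$ on every extension of that list;
\item[(ii)] every irredundant list has at most $D$ entries;
\item[(iii)] whenever the rule succeeds at $x$ on an irredundant list,
\[
\|w\|_2\le1,\qquad \sup_{f\in\cF}\Big|f(x)-\sum_iw_if(z_i)\Big|\le\delta .
\]
\end{enumerate}
\end{definition}

Our data will be lists in $\cX\cup\{\bot\}$, where $\bot$ marks a discarded observation. The \emph{core} of such a list is built in one pass. An entry other than $\bot$ is appended if the rule fails at it on the core built so far. The core is thus irredundant. The list \emph{covers} $x$ if the rule succeeds at $x$ on its core. In that case, entries outside the core receive weight zero. Appendix~\ref{app:main} constructs rules by ridge regression.

\subsection{Notations}
We assume $K\ge16$. The notation $a\lesssim b$ hides an absolute constant, except in statements about H\"older classes, where the constant may depend on $(\beta,d,\Sigma)$. The symbol $\widetilde{\mathcal O}$ also hides logarithms of $K$ and the dimension. The map $\clip_C$ is the projection onto $[-C,C]$. The $\sigma$-algebra $\cG_t$ contains all observations and all of the learner's randomness up to the end of episode $t$.

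\section{Multiscale Monte Carlo Policy Learning}\label{sec:method}

In this section $\cA$ is finite and an interpolation rule is given. Let $r$ be the smallest power of two with $r\ge\log_2K$, so that $4\le r\le2\log_2K$. The epoch length $M$ is a power of two with $r\le M\le K$. Set
\begin{equation}\label{eq:param}
C=5H\sqrt r,\qquad \eta=\frac1{32C^2M},\qquad \cL=\{r,2r,4r,\ldots,M/2\}.
\end{equation}
The set $\cL$ is empty if $M=r$, and always $|\cL|\le r$. Epoch $e$ consists of the episodes $(e-1)M+1,\ldots,eM$. A \emph{block} of length $L\in\cL$ is a set of episodes of the form $I=\{(j-1)L+1,\ldots,jL\}$. We write $\pi_I$ for the policy used in the first episode of $I$.

The learner plays the Gibbs policy
\begin{equation}\label{eq:policy}
\pi_{t,h}(a|s)\ \propto\ \exp\Big(-\eta\sum_{u<t}g_{u,h}(s,a)\Big).
\end{equation}
The increments $g_{u,h}$ vanish in the first epoch. For an epoch $e\ge2$ they are defined in three steps.

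\paragraph{Thinning.}
Let $\mu^e$ be the policy used in the first episode of epoch $e-1$. For every episode $t$ of epoch $e-1$ or $e$, and every stage $h$, use a fresh coin to set
\begin{equation}\label{eq:thin}
Z^e_{t,h}=x_{t,h}\quad\text{with probability}\quad
\frac12\prod_{j=1}^h\frac{\mu^e_j(a_{t,j}|s_{t,j})}{\pi_{t,j}(a_{t,j}|s_{t,j})},
\end{equation}
and $Z^e_{t,h}=\bot$ otherwise. This probability does not involve the transitions. Lemma~\ref{lem:slow} shows that it is at most one.

\paragraph{Scale Selection and Termination.}
For each $h$ and $L\in\cL$, take the variables $Z^e_{t,h}$ from the first $L$ episodes of epoch $e-1$, and split them into $r$ consecutive lists of length $L/r$. The length $L$ \emph{passes} at $x$ if all $r$ lists cover $x$. Define
\begin{equation}\label{eq:scale}
L^e_h(x)=\min\big(\{L\in\cL:L\text{ passes at }x\}\cup\{M\}\big),\qquad
\kappa^e_h(x)=\frac{L^e_h(x)}M .
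\end{equation}
These functions are known when epoch $e$ begins. They define an auxiliary problem in which every loss is raised by one, and a trajectory that reaches $x$ at stage $h$ stops with probability $\kappa_h^e(x)$ before paying its loss. For $t$ in epoch $e$, the value functions of this problem are $U^\pi_{t,H+1}=0$ and
\begin{equation}\label{eq:aux}
Q^\pi_{t,h}=1+\ell_{t,h}+P_hU^\pi_{t,h+1},\qquad
U^\pi_{t,h}(s)=\sum_a\pi_h(a|s)\big(1-\kappa^e_h(s,a)\big)Q^\pi_{t,h}(s,a).
\end{equation}
Note that $1\le Q^\pi_{t,h}\le2H$. Stopping saves loss, so the auxiliary problem favors pairs that are hard to predict. Real episodes are never stopped.

\paragraph{Block Regression.}
For a block $I$ of length $L$ in epoch $e$ and for $t\in I$, form the return
\begin{equation}\label{eq:label}
Y^I_{t,h}=\sum_{j=h}^H(1+c_{t,j})\prod_{i=h+1}^j\big(1-\kappa^e_i(x_{t,i})\big)
\frac{\pi_{I,i}(a_{t,i}|s_{t,i})}{\pi_{t,i}(a_{t,i}|s_{t,i})}.
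\end{equation}
When $I$ ends, draw an independent uniform bijection $\sigma:\{1,\ldots,L\}\to I$. Split the shuffled list $(Z^e_{\sigma(i),h})_{i\le L}$ into $r$ consecutive lists of length $L/r$. Let $w(x)\in\mathbb R^L$ be the weights of the first of these lists that covers $x$, padded with zeros. If none covers $x$, let $w(x)=0$. Set
\begin{equation}\label{eq:est}
\widehat Q_{I,h}(x)=\clip_C\Big(\sum_{i=1}^Lw_i(x)\,Y^I_{\sigma(i),h}\Big).
\end{equation}
Each pair is updated only at the ends of blocks of its own length:
\begin{equation}\label{eq:incr}
g_{t,h}(x)=
\begin{cases}
|I|\big(1-\tfrac12\kappa^e_h(x)\big)\widehat Q_{I,h}(x),&\text{if $t$ ends a block $I$ with }|I|=L^e_h(x),\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
In particular, $g_{t,h}(x)=0$ throughout epoch $e$ if $L^e_h(x)=M$. The learner stores the cores and the returns, and evaluates \eqref{eq:policy} only at the states it visits. Algorithm~\ref{alg} collects these steps.

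\begin{algorithm}[ht]
\caption{Multiscale Monte Carlo Policy Learning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K$, $H$, $M$, and an interpolation rule.
\FOR{each epoch $e=1,2,\ldots$}
\STATE If $e\ge2$, define $L^e_h$ and $\kappa^e_h$ by \eqref{eq:scale} for every $h$.
\FOR{each episode $t\le K$ of epoch $e$}
\STATE Run the policy \eqref{eq:policy} and observe $(x_{t,h},c_{t,h})_{h\le H}$.
\STATE Draw $Z^{e+1}_{t,h}$ and, if $e\ge2$, also $Z^e_{t,h}$ by \eqref{eq:thin} for every $h$.
\STATE If $e\ge2$, form \eqref{eq:est} for every block ending at $t$, and define $g_{t,h}$ by \eqref{eq:incr}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

We analyze Algorithm~\ref{alg} under an abstract condition and then specialize to smooth MDPs.

\begin{assumption}\label{ass:rule}
The action set is finite, with $|\cA|\ge2$. A class $\cF$ contains every $\ell_{t,h}$, and contains $P_hV$ for every $h$ and every measurable $V:\cS\to[0,1]$. The learner has an interpolation rule of size $D$ and accuracy $\delta$ for $\cF$.
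\end{assumption}

\begin{assumption}\label{ass:smooth}
We have $\cS=[0,1]^{d_s}$ and $\cA=[0,1]^{d_a}$, with $d_a\ge1$ and $d=d_s+d_a$. For known $\beta>0$ and $\Sigma\ge1$, the class $\cH^\beta(\Sigma)$ contains every $\ell_{t,h}$, and contains $P_hV$ for every $h$ and every measurable $V:\cS\to[0,1]$.
\end{assumption}

\begin{remark}
The condition on $P_h$ in Assumption~\ref{ass:smooth} holds whenever $P_h$ has a density with $p_h(s'|\cdot)\in\cH^\beta(\Sigma)$ for every $s'$ (Lemma~\ref{lem:inherit}). No smoothness in $s'$ is needed. The condition is a version of the mild smoothness of \citet{maranb}. Neither assumption restricts how the losses vary with $t$.
\end{remark}

Let $\cT=\{M+1,\ldots,M\lfloor K/M\rfloor\}$ be the episodes in complete epochs after the first. For $t\in\cT$, let $\widetilde J_t=\int U^{\pi_t}_{t,1}\,dP_0$ be the learner's value in the auxiliary problem. The regret has two main parts. The first is the difference between the real and auxiliary problems under the learner's own policies.

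\begin{theorem}\label{thm:stop}
Under Assumption~\ref{ass:rule},
\[
\E\sum_{t\in\cT}\big(J_t(\pi_t)+H-\widetilde J_t\big)\le\frac{12H^2Dr^3K}{M}.
\]
\end{theorem}

The second part compares the learner's auxiliary value with the real value of an arbitrary policy.

\begin{theorem}\label{thm:learn}
Under Assumption~\ref{ass:rule}, every Markov policy $\pi$ satisfies
\[
\E\sum_{t\in\cT}\big(\widetilde J_t-H-J_t(\pi)\big)\le800H^3rM\log|\cA|+6H^2\delta K+12H^2 .
\]
\end{theorem}

Balancing the two bounds gives the general guarantee.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:rule} holds. Let $M_*=r\sqrt{DK/(H\log|\cA|)}$, and let $M$ be the largest power of two not exceeding $\max\{r,\min\{M_*,K\}\}$. Then Algorithm~\ref{alg} satisfies
\[
\Reg_K\lesssim H^{5/2}\sqrt{DK\log|\cA|}\,\log^2K+H^2\delta K .
\]
It makes $\mathcal O(H|\cA|K^2\log K)$ calls to the rule, and its other work is polynomial in $H$, $|\cA|$ and $K$.
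\end{theorem}

Our main result follows by using local polynomials and a grid of actions.

\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{ass:smooth}, there is a learner with
\[
\Reg_K\lesssim H^{5/2}K^{\frac{\beta+d}{2\beta+d}}\log^3K .
\]
For fixed $(\beta,d,\Sigma)$, its running time is polynomial in $H$ and $K$. Conversely, for every learner there is an instance satisfying Assumption~\ref{ass:smooth}, with losses that do not depend on $t$, on which $\Reg_K\gtrsim K^{\frac{\beta+d}{2\beta+d}}$.
\end{theorem}

Other interpolation rules give the following bounds.

\begin{corollary}\label{cor:classes}
Let $2\le|\cA|<\infty$, and let a known class $\cF$ contain the losses and the functions $P_hV$ as in Assumption~\ref{ass:rule}. With a suitable rule, Algorithm~\ref{alg} has the following guarantees.
\begin{enumerate}
\item[(i)] Let $\cF=\{\langle\theta,\varphi(\cdot)\rangle:\|\theta\|_2\le\sqrt p\}$ for a measurable $\varphi:\cX\to\mathbb R^p$ with $\|\varphi\|_2\le1$, as in the linear MDPs of \citet{jinlinear}. Then
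\[
\Reg_K\lesssim H^{5/2}\sqrt{pK\log|\cA|}\,\log^{5/2}(pK).
\]
\item[(ii)] Let $\cF$ be the ball of radius $B$ in the reproducing kernel Hilbert space of a bounded measurable kernel $\mathsf k$. Let $\gamma_K=\sup_{x_1,\ldots,x_K}\frac12\log\det\big(\mathrm{Id}+[\mathsf k(x_i,x_j)]_{i,j}\big)$. Then
\[
\Reg_K\lesssim\big(H^{5/2}\sqrt{\log|\cA|}\,\log^2K+H^2B\big)\sqrt{(1+\gamma_K)K}.
\]
\item[(iii)] Let $\cS$ be countable and let $\cF$ be convex and symmetric. Let $\delta>0$, and let $D\ge1$ bound the eluder dimension of $\cF$ at scale $\delta$ \citep{russo}. Then the regret bound of Theorem~\ref{thm:general} holds with these $D$ and $\delta$.
\end{enumerate}
In (i) and (ii), the numbers of arithmetic operations and of feature or kernel evaluations are polynomial in $H$, $|\cA|$, $K$ and, in (i), $p$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:smooth} shows that unknown dynamics and adversarial losses together leave the bandit exponent unchanged. Its exponent is smaller than the one obtained by \citet{maranb} for a fixed loss. For finite action sets, Corollary~\ref{cor:classes}(i) improves the efficient $K^{3/4}$ bound of \citet{liulinear}. The factor $\sqrt{pK}$ is necessary already for a two-armed bandit with $\lfloor p/2\rfloor$ contexts. Part (ii) attains, for finite action sets and adversarial losses, the kernel bandit rate $\sqrt{\gamma_KK}$ that is the benchmark in the question of \citet{vakili}.

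We do not claim that the power of $H$ is optimal. On finite MDPs, the bound of \citet{litsuchiya} has a better dependence on $H$ and holds with high probability. Our bounds hold in expectation, and the proof uses that the losses are fixed in advance.
\end{remark}

\section{Conclusion}

The minimax regret of smooth MDPs with adversarial losses and bandit feedback is $K^{(\beta+d)/(2\beta+d)}$, up to logarithms and a polynomial in the horizon. Three facts account for the upper bound. Regression on exchangeable data estimates a time-averaged value function without knowledge of the sampling law. Waiting $L$ episodes for an estimate at one pair costs order $L/M$ per episode at that pair only. Finally, the waiting time has mean $\widetilde{\mathcal O}(D)$ under the learner's own policy.

All estimates are analyzed at one fixed state-action pair at a time, which is why no covering number appears. The optimal power of $H$ and the extension to adaptive adversaries remain open.

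\appendix
\section*{Appendix}
Appendix~\ref{app:outline} states the intermediate lemmas. Appendices~\ref{app:stop} and~\ref{app:learn} prove Theorems~\ref{thm:stop} and~\ref{thm:learn}. Appendix~\ref{app:main} derives the main results, and Appendix~\ref{app:aux} contains four standard facts with their proofs. Assumption~\ref{ass:rule} is in force in Appendices~\ref{app:outline}--\ref{app:learn}.

\section{Proof Outline}\label{app:outline}

At most $2M$ episodes lie outside $\cT$, and each contributes at most $H$ to the regret. Adding and subtracting $\widetilde J_t-H$ therefore gives the following decomposition.

\begin{lemma}[Regret decomposition]\label{lem:dec}
For every Markov policy $\pi$,
\[
\E\sum_{t=1}^K\big(J_t(\pi_t)-J_t(\pi)\big)\le
\underbrace{\E\sum_{t\in\cT}\big(J_t(\pi_t)+H-\widetilde J_t\big)}_{\text{Part I}}
+\underbrace{\E\sum_{t\in\cT}\big(\widetilde J_t-H-J_t(\pi)\big)}_{\text{Part II}}+2HM .
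\]
\end{lemma}

\subsection{Bound for Part I}
Clipping gives a deterministic bound on the movement of the policy. Inside a block, the movement is proportional to the length of that block.

\begin{lemma}\label{lem:slow}
The following hold for all $h,s,a$ and every realization.
\begin{enumerate}
\item[(i)] If $t$ lies in epoch $e-1$ or $e$, then $|\log(\pi_{t,h}(a|s)/\mu^e_h(a|s))|\le1/(8C)$.
\item[(ii)] If $t$ lies in a block $I$, then $|\log(\pi_{t,h}(a|s)/\pi_{I,h}(a|s))|\le|I|/(16CM)$.
\end{enumerate}
Any product of at most $H$ of these ratios lies in $[1/2,2]$. Hence \eqref{eq:thin} is a probability, and $0\le Y^I_{t,h}\le4H$.
\end{lemma}

Let $\nu^e_h$ be the law that equals $\frac12q_h^{\mu^e}$ on $\cX$ and puts mass $\frac12$ on $\bot$. It is $\cG_{(e-2)M}$-measurable.

\begin{lemma}\label{lem:iid}
For $t$ in epoch $e-1$ or $e$, the conditional law of $Z^e_{t,h}$ given $\cG_{t-1}$ is $\nu^e_h$. Consequently, given $\cG_{t-1}$, the variables $Z^e_{u,h}$ with $t\le u\le eM$ are i.i.d.\ with law $\nu^e_h$.
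\end{lemma}

The size of the rule now controls the average block length, and hence the probability of stopping.

\begin{lemma}\label{lem:mean}
For all $e\ge2$ and $h$, we have $\E\int L^e_h\,dq_h^{\mu^e}\le3Dr^3$.
\end{lemma}

\subsection{Bound for Part II}
For a block $I$ in epoch $e\ge2$, define
\[
\overline Q_{I,h}=\frac1{|I|}\sum_{t\in I}Q^{\pi_I}_{t,h},
\]
and write $\E_I$ for expectation given $\cG_{t_0-1}$, where $t_0$ is the first episode of $I$. The losses are fixed in advance, so each $Q^{\pi_I}_{t,h}$ is $\cG_{t_0-1}$-measurable. Let $\rho_{I,h}(x)$ be the probability, given $\cG_{t_0-1}$, that none of the $r$ shuffled lists covers $x$. The next lemma is the central estimate.

\begin{lemma}\label{lem:block}
For every fixed $x$,
\[
\big|\E_I\widehat Q_{I,h}(x)-\overline Q_{I,h}(x)\big|\le
\varepsilon_{I,h}(x):=2H\Big(\delta+\frac1K+\rho_{I,h}(x)\Big).
\]
Moreover, $\E\big[\one\{L^e_h(x)=|I|\}\,\rho_{I,h}(x)\,\big|\,\cG_{(e-2)M}\big]\le4^{-r}$.
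\end{lemma}

This yields a regret bound at every state, including states that the learner never visits. Backward induction then bounds Part II.

\begin{lemma}\label{lem:local}
For every fixed stage $h$, state $s$ and distribution $v$ on $\cA$,
\[
\E\sum_{t\in\cT}\Big(U^{\pi_t}_{t,h}(s)-\sum_av(a)\,Q^{\pi_t}_{t,h}(s,a)\Big)
\le\Delta:=\frac{\log|\cA|}\eta+6H\delta K+12H .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:stop}}\label{app:stop}

\subsection{Proof of Lemma~\ref{lem:slow}}
\begin{proof}
If every exponent in \eqref{eq:policy} changes by at most $y$ in absolute value, then every log-probability changes by at most $2y$. Fix $h$ and $x$. The blocks used to update $x$ are disjoint, and one of length $L'$ contributes at most $CL'$ in absolute value. Over two epochs the total is at most $2CM$. This proves (i), since $4\eta CM=1/(8C)$.

For (ii), only the increments $g_{u,h}(x)$ with $u\in I$ and $u<t$ matter. Such a $u$ is not the last episode of $I$, so it is not a multiple of $|I|$. Any block ending at $u$ is therefore shorter than $I$ and contained in it. The increments in question thus total at most $C|I|$ in absolute value, and $2\eta C|I|=|I|/(16CM)$.

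Finally, $C\ge10H$, so the logarithm of a product of at most $H$ ratios is at most $1/80$ in absolute value. Each of the at most $H$ terms of \eqref{eq:label} then lies in $[0,4]$. The bounds at time $t$ use only earlier increments, so the algorithm is well defined by induction on $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:iid}}
\begin{proof}
Both $\pi_t$ and $\mu^e$ are $\cG_{t-1}$-measurable. The product in \eqref{eq:thin} is the likelihood ratio between the laws of $(x_1,\ldots,x_h)$ under $\mu^e$ and under $\pi_t$. Hence $\mathbb P(Z^e_{t,h}\in E\,|\,\cG_{t-1})=\frac12q_h^{\mu^e}(E)$ for every measurable $E\subseteq\cX$. The second claim follows by conditioning successively.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}
\begin{proof}
Condition on $\cG_{(e-2)M}$. Let $Z_1,Z_2,\ldots$ be i.i.d.\ with law $\nu^e_h$, and let $X\sim q_h^{\mu^e}$ be independent of these variables and of the data. Let $u_i$ be the probability that $(Z_1,\ldots,Z_i)$ does not cover $X$. By Definition~\ref{def:rule}(i), $u_i$ is nonincreasing. The entry $Z_{i+1}$ joins the core with probability $u_i/2$, and the core has at most $D$ entries. Therefore
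\[
(n+1)u_n\le\sum_{i=0}^nu_i\le2D .
\]
By Lemma~\ref{lem:iid} and a union bound over the $r$ lists, the length $L$ fails to pass at $X$ with probability at most $r\,u_{L/r}\le2Dr^2/L$. Since the lengths double,
\[
L^e_h(X)=r+\sum_{L\in\cL}L\,\one\{L^e_h(X)>L\}.
\]
If $L^e_h(X)>L$, then $L$ does not pass at $X$. The expectation is thus at most $r+2Dr^2|\cL|\le3Dr^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stop}}
\begin{proof}
Let $t\in\cT$ lie in epoch $e$. Write $\E^{\pi_t}$ for expectation over one trajectory of $\pi_t$, with $\pi_t$ and $\kappa^e$ held fixed. Unrolling \eqref{eq:aux} gives
\begin{align*}
J_t(\pi_t)+H-\widetilde J_t
&=\E^{\pi_t}\sum_{j=1}^H\big(1+\ell_{t,j}(x_j)\big)\Big(1-\prod_{h\le j}\big(1-\kappa^e_h(x_h)\big)\Big)\\
&\le2H\sum_{h=1}^H\int\kappa^e_h\,dq_h^{\pi_t}
\le\frac{4H}M\sum_{h=1}^H\int L^e_h\,dq_h^{\mu^e}.
\end{align*}
The last step uses $q_h^{\pi_t}\le2q_h^{\mu^e}$, which holds for every realization by Lemma~\ref{lem:slow}. Take expectations, apply Lemma~\ref{lem:mean}, and sum over $t$.
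\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\subsection{Proof of Lemma~\ref{lem:block}}
\begin{proof}
For the first claim, we work conditionally on $\cG_{t_0-1}$. Abbreviate
\[
L=|I|,\quad Z_t=Z^e_{t,h},\quad Y_t=Y^I_{t,h},\quad f_t=Q^{\pi_I}_{t,h},\quad \bar f=\overline Q_{I,h},
\]
and set $f_t(\bot)=\bar f(\bot)=0$. The functions $f_t$ are now deterministic, with values in $[0,2H]$. Let $Z=(Z_t)_{t\in I}$ and $\widetilde Z=(Z_{\sigma(i)})_{i\le L}$.

The entries of $Z$ are i.i.d.\ and independent of $\sigma$. The law of $\widetilde Z$ is therefore the same for every value of $\sigma$, so \emph{$\widetilde Z$ and $\sigma$ are independent}. The weights $w=w(x)$ are a function of $\widetilde Z$. They satisfy $\|w\|_2\le1$ and vanish on entries equal to $\bot$. Write
\[
\sum_iw_iY_{\sigma(i)}=\sum_iw_i\bar f(\widetilde Z_i)
+\underbrace{\sum_iw_i\big(Y_{\sigma(i)}-f_{\sigma(i)}(\widetilde Z_i)\big)}_{E_1}
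+\underbrace{\sum_iw_i\big(f_{\sigma(i)}(\widetilde Z_i)-\bar f(\widetilde Z_i)\big)}_{E_2}.
\]

\paragraph{Bound $E_1$.}
Given $\cG_{t-1}$ and the trajectory up to $x_{t,h}$, the mean of $Y_t$ is $f_t(x_{t,h})$. Indeed, the ratios in \eqref{eq:label} change the law of the later actions from $\pi_t$ to $\pi_I$, and the resulting expectation is \eqref{eq:aux} unrolled. The variable $Z_t$ depends only on $\cG_{t-1}$, this part of the trajectory, and an independent coin. Hence
\[
\xi_t:=\one\{Z_t\ne\bot\}\big(Y_t-f_t(Z_t)\big)
\quad\text{satisfies}\quad
\E[\xi_t\,|\,\cG_{t-1},Z_t]=0 .
\]
By Lemma~\ref{lem:iid} and the independence of $\sigma$, the collection $((Z_u)_{u\in I,u>t},\sigma)$ is independent of $(\cG_{t-1},Z_t,\xi_t)$. Therefore $\E[\xi_t\,|\,\cG_{t-1},Z,\sigma]=0$.

It follows that, given $(Z,\sigma)$, the sum $E_1=\sum_{t\in I}w_{\sigma^{-1}(t)}\xi_t$ is a sum of martingale differences in the order of time. Its $t$th term lies in a fixed interval of length $4H|w_{\sigma^{-1}(t)}|$. Thus $E_1$ is conditionally centered, and Hoeffding's lemma gives
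\[
\E\big[e^{\lambda E_1}\,\big|\,Z,\sigma\big]\le e^{2\lambda^2H^2}\qquad(\lambda\in\mathbb R).
\]

\paragraph{Bound $E_2$.}
Given $\widetilde Z$, the bijection $\sigma$ is uniform, so $E_2$ is centered. The function $t\mapsto w_if_t(\widetilde Z_i)$ has oscillation at most $2H|w_i|$. Lemma~\ref{lem:perm} gives $\E[e^{\lambda E_2}|\widetilde Z]\le e^{2\lambda^2H^2}$.

Let $E=E_1+E_2$. Since $E_2$ and $\widetilde Z$ are functions of $(Z,\sigma)$, we obtain $\E[E|\widetilde Z]=0$ and $\E[e^{\lambda E}|\widetilde Z]\le e^{4\lambda^2H^2}$. With $y=4H\sqrt r$, Chernoff's bound yields
\begin{equation}\label{eq:tail}
\E\big[(|E|-y)_+\,\big|\,\widetilde Z\big]\le\int_y^\infty2e^{-z^2/(16H^2)}dz
\le\frac{16H^2}{y}e^{-r}\le\frac{2H}K .
\end{equation}

\paragraph{Bound the bias.}
The constant $1=P_h1$ belongs to $\cF$, and $0\le U^{\pi_I}_{t,h+1}\le2H-2$. By \eqref{eq:aux}, $\bar f$ is therefore a nonnegative combination of members of $\cF$ with total weight at most $2H$. Suppose that one of the shuffled lists covers $x$. Definition~\ref{def:rule}(iii) gives $|\sum_iw_i\bar f(\widetilde Z_i)-\bar f(x)|\le2H\delta$. Clipping is $1$-Lipschitz and $C\ge2H+y$, so
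\[
\big|\widehat Q_{I,h}(x)-\bar f(x)-E\big|\le2H\delta+(|E|-y)_+ .
\]
The covering event is determined by $\widetilde Z$. On this event, \eqref{eq:tail} shows that $\E[\widehat Q_{I,h}(x)|\widetilde Z]$ is within $2H\delta+2H/K$ of $\bar f(x)$. Off this event, $\widehat Q_{I,h}(x)=0$ and the error is at most $2H$. Averaging over $\widetilde Z$ proves the first claim.

\paragraph{Bound the probability of not covering.}
Let $u$ be the probability that $L/r$ independent draws from $\nu^e_h$ cover $x$. It is $\cG_{(e-2)M}$-measurable. By Lemma~\ref{lem:iid}, $\rho_{I,h}(x)=(1-u)^r$, and $L$ passes at $x$ with probability $u^r$ given $\cG_{(e-2)M}$. The event $L^e_h(x)=L$ implies that $L$ passes. The second claim follows from $u^r(1-u)^r\le4^{-r}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
We suppress $h$ and $s$, and write $Q_t(a)=Q^{\pi_t}_{t,h}(s,a)$. The policy is uniform in episode $M+1$, and $\eta|g_t|\le\eta CM\le1$. Lemma~\ref{lem:hedge} gives, for every realization,
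\begin{equation}\label{eq:hedge}
\sum_{t\in\cT}\sum_a\pi_t(a)\big(g_t(a)-\eta g_t(a)^2\big)\le\sum_{t\in\cT}\sum_av(a)g_t(a)+\frac{\log|\cA|}\eta .
\end{equation}
Let $\cI(a)$ be the family of blocks $I\subseteq\cT$ with $|I|=L^e(a)$, where $e$ is the epoch of $I$. Whether $I\in\cI(a)$ is determined before $I$ begins. Fix $a$ and $I\in\cI(a)$, and let $t_1$ be the last episode of $I$. Abbreviate
\[
L=|I|,\quad\kappa=\frac LM,\quad b=\frac{\kappa}{16C},\quad g=g_{t_1}(a),\quad\bar f=\overline Q_I(a),\quad\varepsilon=\varepsilon_I(a).
\]
Then $\bar f\ge1$, $|g|\le CL$ and $Hb\le\kappa/160$. Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:gmean}
\big|\E_Ig-(1-\kappa/2)L\bar f\big|\le L\varepsilon .
\end{equation}
For $t\in I$, the values $Q_t(a)$ and $Q_t^{\pi_I}(a)$ are expectations of the same nonnegative function of the remaining trajectory, under $\pi_t$ and $\pi_I$ respectively. By Lemma~\ref{lem:slow}(ii),
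\begin{equation}\label{eq:stale}
e^{-b}\le\frac{\pi_t(a)}{\pi_I(a)}\le e^b,\qquad
e^{-(H-1)b}\le\frac{Q_t(a)}{Q^{\pi_I}_t(a)}\le e^{(H-1)b}.
\end{equation}

\paragraph{Bound the comparator's term.}
Since $1-\kappa/2\le e^{-Hb}$, inequalities \eqref{eq:gmean} and \eqref{eq:stale} give
\begin{equation}\label{eq:comp}
\E_Ig\le\sum_{t\in I}Q_t(a)+L\varepsilon .
\end{equation}

\paragraph{Bound the learner's term.}
The weight $\pi_{t_1}(a)$ is correlated with $g$, so we replace it by $\pi_I(a)$. By \eqref{eq:stale}, $|\pi_{t_1}(a)-\pi_I(a)|\le2b\,\pi_I(a)$ and $\pi_{t_1}(a)\le2\pi_I(a)$. Hence
\[
\pi_{t_1}(a)(g-\eta g^2)\ge\pi_I(a)\big(g-2bCL-2\eta C^2L^2\big)=\pi_I(a)\Big(g-\frac{3\kappa L}{16}\Big).
\]
Using \eqref{eq:gmean} and $\bar f\ge1$, we get
\[
\E_I\big[\pi_{t_1}(a)(g-\eta g^2)\big]\ge\pi_I(a)\,L\Big[\Big(1-\frac{11\kappa}{16}\Big)\bar f-\varepsilon\Big].
\]
On the other hand, \eqref{eq:stale} and $e^{Hb}\le1+\kappa/80$ imply
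\[
\sum_{t\in I}\pi_t(a)(1-\kappa)Q_t(a)\le(1-\kappa)e^{Hb}\pi_I(a)L\bar f\le\Big(1-\frac{11\kappa}{16}\Big)\pi_I(a)L\bar f .
\]
Therefore
\begin{equation}\label{eq:learner}
\sum_{t\in I}\pi_t(a)(1-\kappa)Q_t(a)\le\E_I\big[\pi_{t_1}(a)(g-\eta g^2)\big]+\pi_I(a)L\varepsilon .
\end{equation}

\paragraph{Sum over blocks.}
In an epoch with $L^e(a)<M$, the blocks of $\cI(a)$ partition the epoch. In an epoch with $L^e(a)=M$, the action $a$ contributes zero to $U_t^{\pi_t}$ and $g_t(a)=0\le Q_t(a)$. Sum \eqref{eq:learner} over $a$ and $I\in\cI(a)$, take expectations, and apply \eqref{eq:hedge} and then \eqref{eq:comp}. This gives
\[
\E\sum_{t\in\cT}\Big(U_t^{\pi_t}-\sum_av(a)Q_t(a)\Big)\le\frac{\log|\cA|}\eta
+\E\sum_a\sum_{I\in\cI(a)}\big(v(a)+\pi_I(a)\big)|I|\,\varepsilon_I(a).
\]
In epoch $e$ we have $v(a)+\pi_I(a)\le v(a)+2\mu^e(a)$. The right side is $\cG_{(e-2)M}$-measurable and sums to $3$ over $a$. The part $2H(\delta+1/K)$ of $\varepsilon_I(a)$ thus contributes at most $6H\delta K+6H$.

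For the part $2H\rho_I(a)$, apply the second claim of Lemma~\ref{lem:block}. The blocks of one length have total length at most $K$, so this part contributes at most $6HK|\cL|4^{-r}\le6H$. Here we used $K\le2^r$ and $|\cL|\le2^r$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learn}}
\begin{proof}
Let $W_{t,h}$ be the value function of $\pi$ for the losses $1+\ell_{t,h}$ without stopping. That is, $W_{t,H+1}=0$ and
\[
W_{t,h}(s)=\sum_a\pi_h(a|s)\big(1+\ell_{t,h}+P_hW_{t,h+1}\big)(s,a).
\]
Put $R_h(s)=\E\sum_{t\in\cT}\big(U^{\pi_t}_{t,h}(s)-W_{t,h}(s)\big)$. Apply Lemma~\ref{lem:local} with $v=\pi_h(\cdot|s)$. The kernel $P_h$ does not depend on $t$, so Fubini's theorem gives
\[
R_h(s)\le\Delta+\sum_a\pi_h(a|s)\,P_hR_{h+1}(s,a).
\]
Since $R_{H+1}=0$, we get $R_1\le H\Delta$ everywhere. Integrate with respect to $P_0$, and use $\int W_{t,1}\,dP_0=H+J_t(\pi)$ and $1/\eta=800H^2rM$.
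\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Lemma~\ref{lem:dec} and Theorems~\ref{thm:stop}--\ref{thm:learn} give
\[
\Reg_K\lesssim\frac{H^2Dr^3K}M+H^3rM\log|\cA|+H^2\delta K .
\]
Let $\Lambda=H^{5/2}r^2\sqrt{DK\log|\cA|}$. If $r\le M_*\le K$, then $M_*/2<M\le M_*$, and the first two terms sum to at most $3\Lambda$. If $M_*<r$, then $H\log|\cA|>DK$. If $M_*>K$, then $r^2D>HK\log|\cA|$. In both of these cases $\Lambda\ge HK\ge\Reg_K$. This proves the regret bound.

At each stage, an episode contributes to at most $2r$ lists, so building all cores takes $\mathcal O(HKr)$ calls. To evaluate the increments of one epoch at one pair, we need at most $r^2$ calls to find the block length and at most $M$ calls for the estimates. Since $M\ge r$, all increments at one state require $\mathcal O(|\cA|Kr)$ calls. Their partial sums give the current policy and all earlier policies at that state. Together with the block lengths, these are all that \eqref{eq:thin} and \eqref{eq:label} require. The returns are stored once computed, so no recursion occurs. There are $HK$ visited states.
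\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Let $N=\lceil K^{1/(2\beta+d)}\rceil\ge2$ and $\beta'=\min\{\beta,1\}$.

\paragraph{Reduction to finitely many actions.}
Partition $[0,1]^{d_a}$ into cubes of side $1/\lceil K^{1/(2\beta')}\rceil$, and let $\cA_K$ be the set of their centers. Then $|\cA_K|$ is at least two and is polynomial in $K$. Given a Markov policy $\pi$, let $\pi^\circ$ draw $a$ from $\pi$ and play the center $a^\circ$ of its cube. The ordinary action-value function $f_{t,h}$ of $\pi$ has the form $\ell_{t,h}+P_hV$ with $0\le V\le H-1$, so it lies in $\cH^\beta(H\Sigma)$. The performance difference identity gives
\[
J_t(\pi^\circ)-J_t(\pi)=\sum_{h=1}^H\E^{\pi^\circ}\int\big(f_{t,h}(s_h,a^\circ)-f_{t,h}(s_h,a)\big)\pi_h(da|s_h)\lesssim\frac{H^2}{\sqrt K}.
\]
Restricting the actions to $\cA_K$ therefore costs $\mathcal O(H^2\sqrt K)$ in regret.

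\paragraph{A local polynomial rule.}
Partition $[0,1]^d$ into $N^d$ cubes of side $1/N$. Let $k=\lceil\beta\rceil-1$ and $p=\binom{k+d}d$. On the cube with center $x_0$, use the features
\[
\phi(x)=\Sigma\sqrt p\,N^\beta\big((x-x_0)^\alpha\big)_{|\alpha|\le k},\qquad \|\phi(x)\|_2\le R:=\Sigma pN^\beta .
\]
At a point $x$, apply the ridge rule of Lemma~\ref{lem:ridge} to the entries that lie in the cube of $x$, and give weight zero to the others. By that lemma, Definition~\ref{def:rule}(i) holds, and an irredundant list has at most $m_0=2p\log_2(2+2R^2)\lesssim\log K$ entries in each cube. Hence the rule has size $D=N^dm_0$. On an irredundant list, its weights satisfy $\|w\|_2\le1$ and $\|w\|_1\le\sqrt{m_0}$.

Let $f\in\cH^\beta(\Sigma)$. Its Taylor polynomial of degree $k$ at $x_0$ equals $\langle\theta,\phi\rangle$, where
\[
\theta_\alpha=\frac{\partial^\alpha f(x_0)}{\alpha!\,\Sigma\sqrt p\,N^\beta},\qquad\|\theta\|_2\le N^{-\beta}.
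\]
On the cube, the Taylor remainder is at most $c_1N^{-\beta}$, where $c_1$ depends only on $(\beta,d,\Sigma)$. By Lemma~\ref{lem:ridge}, the rule has accuracy
\[
\delta=N^{-\beta}+(1+\sqrt{m_0})\,c_1N^{-\beta}\lesssim N^{-\beta}\sqrt{\log K}.
\]
Theorem~\ref{thm:general} now gives
\[
\Reg_K\lesssim H^{5/2}\sqrt{N^dK}\,\log^3K+H^2KN^{-\beta}\sqrt{\log K}+H^2\sqrt K .
\]
This is the stated upper bound. Each call to the rule solves a linear system of size $p$, so the running time is polynomial.

\paragraph{Lower bound.}
We use the standard construction with hidden bumps. Let $P_0$ and all transitions be uniform, and let the losses vanish for $h\ge2$. Partition the states into $N^{d_s}$ cubes indexed by $i$, and the actions into $N^{d_a}$ cubes indexed by $j$.

Let $\psi_0:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to one on $[1/4,3/4]$. Let $\psi_{i,j}$ be the product of $d$ copies of $\psi_0$, rescaled to the product of cubes $i$ and $j$. Draw independent uniform action cubes $j_i$. Use Bernoulli feedback with mean
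\[
\ell_{t,1}=\tfrac12-\epsilon\sum_i\psi_{i,j_i},\qquad\epsilon=c_2N^{-\beta}.
\]
For a small enough constant $c_2\le1/8$, this function lies in $\cH^\beta(1)$. Playing the center of $j_i$ in state cube $i$ is optimal at every state. Let $O_i$ be the concentric subcube of cube $i$ with half its side. The learner has expected regret $\epsilon$ in an episode where the state is in $O_i$ and its action is outside $j_i$.

Fix $i$ and all $j_{i'}$ with $i'\ne i$. Let $\mathbb P_j$ be the law of the interaction when $j_i=j$, and let $\mathbb P_0$ be its law with the $i$th bump removed. Let $n_j$ count the episodes whose first pair lies in the product of cubes $i$ and $j$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\epsilon^2\E_0n_j$, and we have $\sum_j\E_0n_j=KN^{-d_s}$.

Let $y_t(j)$ be the probability that $\pi_t$ plays in cube $j$ at a uniform state of $O_i$. This is a $[0,1]$-valued function of the past, with $\sum_jy_t(j)=1$. By the inequalities of Pinsker and Jensen,
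\[
N^{-d_a}\sum_j\E_jy_t(j)\le N^{-d_a}+\sqrt{2\epsilon^2KN^{-d}}\le\tfrac12+\sqrt2\,c_2\le\tfrac34 .
\]
The sets $O_i$ have total mass $2^{-d_s}$. The regret averaged over $(j_i)$ is thus at least $2^{-d_s}\epsilon K/4\gtrsim K^{(\beta+d)/(2\beta+d)}$. Some choice of $(j_i)$ attains at least the average.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:classes}}
\begin{proof}
In each case we give a rule and apply Theorem~\ref{thm:general}.

(i) Use Lemma~\ref{lem:ridge} with $\phi=\sqrt{pK}\,\varphi$. The rule has accuracy $K^{-1/2}$ and size $2p\log_2(2+2pK)$.

(ii) Let $m=\lfloor3\gamma_K\rfloor+1$. If $m>K$, the bound follows from $\Reg_K\le HK$. Otherwise let $n=\lfloor K/m\rfloor\ge K/(2m)$, and use Lemma~\ref{lem:ridge} with $\phi(x)=\sqrt n\,\mathsf k(x,\cdot)$. The accuracy is $B/\sqrt n\le B\sqrt{2m/K}$. Suppose that an irredundant list had $m$ entries. Repeating each entry $n$ times gives at most $K$ points, so Sylvester's determinant identity would imply
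\[
m\log2\le\log\det\big(\mathrm{Id}+n[\mathsf k(z_i,z_j)]_{i,j}\big)\le2\gamma_K .
\]
This contradicts $m>3\gamma_K$. Hence the rule has size $m$. It can be evaluated from the Gram matrix by the usual formulas of kernel ridge regression.

(iii) For a list $z$, write $\|f\|_z^2=\sum_if(z_i)^2$. A point $x$ is $\delta$-dependent on $z$ if $f(x)-f'(x)\le\delta$ for all $f,f'\in\cF$ with $\|f-f'\|_z\le\delta$. Let the rule succeed exactly in this case. Definition~\ref{def:rule}(i) is clear, and (ii) follows from the definition of the eluder dimension.

Suppose that the rule succeeds, and let $f\in\cF$. The class contains $0$ and all multiples $\lambda f$ with $0\le\lambda\le1$. Comparing $\min\{1,\delta/\|f\|_z\}f$ with $0$ shows that $f(x)\le\max\{\delta,\|f\|_z\}$. The minimax theorem, applied to the unit ball and the convex set $\{(f(x),f(z_1),\ldots,f(z_m)):f\in\cF\}$, gives
\[
\min_{\|w\|_2\le1}\ \sup_{f\in\cF}\Big(f(x)-\sum_iw_if(z_i)\Big)=\sup_{f\in\cF}\big(f(x)-\|f\|_z\big)\le\delta .
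\]
The rule returns a minimizer. By symmetry of $\cF$, the same bound holds for the absolute error. Measurability is automatic because $\cX$ is countable.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Exponential weights]\label{lem:hedge}
Let $\pi_t(a)\propto\exp(-\eta\sum_{u<t}g_u(a))$ on a finite set $\cA$, where $|\eta g_t(a)|\le1$. For every distribution $v$ on $\cA$,
\[
\sum_{t\le T}\sum_a\pi_t(a)\big(g_t(a)-\eta g_t(a)^2\big)\le\sum_{t\le T}\sum_av(a)g_t(a)+\frac{\log|\cA|}\eta .
\]
\end{lemma}
\begin{proof}
Let $\Phi_t=\log\sum_a\exp(-\eta\sum_{u<t}g_u(a))$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\[
\Phi_{t+1}-\Phi_t\le-\eta\sum_a\pi_t(a)\big(g_t(a)-\eta g_t(a)^2\big).
\]
Sum over $t$, and use $\Phi_1=\log|\cA|$ and $\Phi_{T+1}\ge-\eta\sum_t\sum_av(a)g_t(a)$.
\end{proof}

The next lemma is a weighted form of the martingale argument of \citet{maurey}.

\begin{lemma}[Random permutations]\label{lem:perm}
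Let $\sigma:\{1,\ldots,L\}\to I$ be a uniform bijection. Let $F_i:I\to\mathbb R$ satisfy $\max F_i-\min F_i\le b_i$, and set $S=\sum_iF_i(\sigma(i))$. Then $\E e^{\lambda(S-\E S)}\le\exp(\lambda^2\sum_ib_i^2/2)$ for all real $\lambda$.
\end{lemma}
\begin{proof}
Relabel so that $b_1\ge\cdots\ge b_L$, and reveal $\sigma(1),\sigma(2),\ldots$ in order. Fix the first $i-1$ values and two unused values $t\ne t'$. Exchanging $t$ and $t'$ is a bijection between the completions with $\sigma(i)=t$ and those with $\sigma(i)=t'$. It changes the $i$th term of $S$ and one later term, so it changes $S$ by at most $2b_i$. The $i$th increment of the Doob martingale therefore lies conditionally in an interval of length $2b_i$. Apply Hoeffding's lemma to each increment.
\end{proof}

\begin{lemma}[Ridge rule]\label{lem:ridge}
Let $\phi$ map $\cX$ into a Hilbert space. For a list $(z_1,\ldots,z_m)$, put $G=\mathrm{Id}+\sum_i\phi(z_i)\otimes\phi(z_i)$. The ridge rule succeeds at $x$ if $\langle\phi(x),G^{-1}\phi(x)\rangle\le1$, and then returns $w_i=\langle\phi(z_i),G^{-1}\phi(x)\rangle$. This rule satisfies Definition~\ref{def:rule}(i). On success,
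\[
\|w\|_2\le1,\qquad\Big|\langle\theta,\phi(x)\rangle-\sum_iw_i\langle\theta,\phi(z_i)\rangle\Big|\le\|\theta\|\quad\text{for all }\theta .
\]
An irredundant list satisfies $2^m\le\det\big(\mathrm{Id}+[\langle\phi(z_i),\phi(z_j)\rangle]_{i,j}\big)$. If the space has dimension $p$ and $\|\phi\|\le R$, then $m\le2p\log_2(2+2R^2)$.
\end{lemma}
\begin{proof}
Extending the list increases $G$, which gives Definition~\ref{def:rule}(i). Put $y=G^{-1}\phi(x)$. Then $\phi(x)-\sum_iw_i\phi(z_i)=y$, and on success
\[
\|y\|^2+\|w\|_2^2=\langle y,Gy\rangle=\langle\phi(x),G^{-1}\phi(x)\rangle\le1 .
\]
This proves both displayed bounds. Appending a point $x$ multiplies the determinant by $1+\langle\phi(x),G^{-1}\phi(x)\rangle$, which exceeds two if the rule fails at $x$.

In dimension $p$, the determinant is at most $(1+mR^2/p)^p$. With $u=m/p$, we obtain $2^u\le(1+u)(1+R^2)\le2^{1+u/2}(1+R^2)$. Solving for $u$ gives the last claim.
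\end{proof}

The following lemma is proved in the same way as the H\"older regularity of the soft optimal action-value function in \citet{cheng}; see also \citet{marana}.

\begin{lemma}[Regularity of backups]\label{lem:inherit}
Suppose that $P_h$ has a jointly measurable density on $[0,1]^{d_s}$ with $p_h(s'|\cdot)\in\cH^\beta(\Sigma)$ for every $s'$. Then $P_hV\in\cH^\beta(\Sigma)$ for every measurable $V:\cS\to[0,1]$.
\end{lemma}
\begin{proof}
The derivatives of the density are bounded, so dominated convergence gives $\partial^\alpha P_hV(x)=\int V(s')\,\partial_x^\alpha p_h(s'|x)\,ds'$ for $|\alpha|\le\lceil\beta\rceil-1$. The measure $V(s')\,ds'$ has mass at most one. The bounds and H\"older constants of these derivatives therefore pass to the integral.
\end{proof}

\end{document}
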